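# Can Any Algorithm Avoid Amplifying Pricing Errors in the Housing Market? — The Limits of Machine Learning under Self-Reported Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms display machine learning (ML) prices for homes together with a record of how close past ML prices came to sale prices. Consumers use this record to decide how much to rely on the ML price, and their reliance improves the record. Malik and Manzoor (2023) showed that this loop can amplify pricing errors under one training rule. We ask whether a better algorithm can escape it. The algorithm may know the model, undo the anchoring in its data, randomize and plan ahead. When sale prices carry a small amount of unrelated noise and the record is exponentially weighted, no algorithm can. Every ML price has a long-run mean squared error of at least $4-\delta$ times that of a private valuation, up to a term that vanishes with the noise. Here $\delta$ is the share of valuation noise that survives into sale prices. Moreover, no algorithm improves sale prices if $\delta\le 1/2$. Both constants are sharp. For long rolling windows the sharp constants become $\sqrt2+2\ln 2-\delta$ and $1/4$. At the original model's value $\delta=1/6$, no algorithm improves sale prices under any log-concave weighting. We conclude by showing that a corrected report removes the floor.

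## 1. Introduction

A visitor to a housing platform sees an estimate of a home's value and an indication of how accurate such estimates have been. The accuracy figure is computed against sale prices, which are themselves anchored on the estimate. Malik and Manzoor (2023), henceforth MM, model this interaction. A low reported error raises reliance, and higher reliance lowers the reported error. The market can end in a state where sale prices merely repeat the ML price.

MM's algorithm averages the recent sale prices of comparable homes and is unaware of the loop. It is natural to hope that the harm comes from this naivety. A platform that knows how much consumers rely on it can subtract its own influence from each sale price and recover an unbiased signal of value.

In this work we keep MM's consumers and their error measure, and we optimize over all algorithms. We have three main findings.

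**First, there is an accuracy floor.** Under an exponentially weighted record, the best possible ML price has about twice the root mean squared error of a consumer's own valuation. A more accurate price drives reliance toward one, and sale prices then stop telling the platform about the market. The optimal algorithm adds noise to its own estimate to hold reliance at one half.

**Second, amplification is unavoidable below a sharp threshold.** Suppose the market removes at least half of the variance of private valuation errors without ML. Then no algorithm brings sale prices closer to true values. The damage grows at least linearly with average reliance.

**Third, the limits depend on how the record is averaged.** Under a rolling window, a platform does better by concentrating its errors in short bursts. This halves the threshold for long windows, and nothing does better. We also bound the threshold for all decreasing weights with exponentially bounded tails, in terms of one parameter, and show that the order of the bound is best possible.

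In a steady state with interior reliance, the first two findings take one line (Section 4.1). The difficulty is that a platform need not stay in a steady state. It can cycle, or let reliance approach one and later recover. The third finding shows that cycling can really help.

## 2. Related Literature

MM is the closest work, and the model below is theirs apart from the changes listed in Section 3. The number 4 already appears in their Proposition 5, in the condition under which their algorithm has only the full-reliance equilibrium. Their Propositions 6 and 7 give conditions under which that algorithm raises errors and lowers payoffs. We prove bounds for every algorithm and every trajectory. On the empirical side, Fu, Jin and Liu (2022) document the loop on Zillow and find that disturbances die out. Our results concern the model, and Section 6 lists the assumptions that real markets may violate.

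A second stream studies predictions that influence outcomes (Perdomo et al. 2020). Perdomo (2025) shows that calibrated predictions can always be found but may be very poor. Hardt (2026) shows that suitably regularized retraining recovers the direction of a model-independent signal, however weak. In our setting the signal drifts, and its strength is determined by the predictor's own reported accuracy.

A third stream shows that public information can crowd out the private information from which it is built (Vives 1993, Morris and Shin 2005). Morris and Shin (2002) show that an overweighted public signal can lower welfare. Acemoglu, Kong and Ozdaglar (2026) find a case for limiting the precision of AI advice. The idea that degrading a signal can preserve learning belongs to this literature. Our contribution is the set of sharp, algorithm-independent limits created by self-evaluation.

Finally, our rolling-window bounds are relatives of the Shapiro–Diananda cyclic inequalities. Sadov (2016) proved the lower bound $\ln 2$ for those sums, and Sheremet (2026) showed that it is sharp. Our block argument is in the spirit of the former, and our burst schedule uses the same mechanism as the latter. The other proofs use storage functions in the sense of Willems (1972).

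## 3. Model

We measure variances in units of the variance $\sigma_e^2$ of a private valuation, so $\sigma_e^2=1$. The market has many independent, identical clusters of homes, and we follow one of them.

### 3.1 First Component: Market Participants

**Home values.** The cluster's value $v_t$ is a Gaussian random walk with step variance $q>0$. Its initial value $v_1$ is Gaussian with variance $P_1\ge q$. In each period $t\ge1$, $n$ homes are sold. Home $i$ has value $v_{i,t}=v_t+\xi_{i,t}$, where $\xi_{i,t}\sim N(0,\sigma_\xi^2)$ represents unpriced features.

**Sale prices.** Given the ML price $z_{i,t}$ and reliance $\alpha_t$, the home sells for

$$p_{i,t}=\alpha_t z_{i,t}+(1-\alpha_t)(v_{i,t}+\epsilon_{i,t})+\zeta_{i,t}. \tag{1}$$

Here $\epsilon_{i,t}\sim N(0,\delta)$, with $\delta>0$, is the valuation noise that survives the sale process. MM derive $\delta=1/6$. The term $\zeta_{i,t}\sim N(0,\omega)$, with $\omega>0$, is *closing noise*, such as small concessions or recording errors. All shocks are independent.

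**Reliance.** When the platform reports error $s_t$, consumers choose

$$\alpha_t=\frac1{1+s_t}. \tag{2}$$

### 3.2 Second Component: The Platform

**Algorithms.** An algorithm is any rule that makes each $z_{i,t}$ a square-integrable function of past ML prices, past sale prices and an independent random seed. It may depend on all parameters. Data from other clusters can be counted as part of the seed.

**The report.** As in MM, the platform measures error by the market-wide mean squared residual

$$r_t=\frac1n\sum_i \mathbb E(p_{i,t}-z_{i,t})^2 .$$

It reports $s_t=\sum_{j\ge1}k_jr_{t-j}$, where $k_1\ge k_2\ge\dots\ge0$ and $\sum_j k_j=1$. We call these weights the *audit*. The pre-launch record is a constant, $r_t=r_0>\omega$ for $t\le0$. Given the algorithm, $r_t$, $s_t$ and $\alpha_t$ are deterministic.

The *exponential* audit has $k_j=\eta(1-\eta)^{j-1}$ with $0<\eta\le1$. The *rolling* audit has $k_j=1/L$ for $j\le L$. For any audit, put $K_j=\sum_{i\ge j}k_i$ and define its *persistence*

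$$\rho=\sup_{j:\,k_j>0}\frac{k_1K_j}{k_j}\ge1 .$$

Log-concave weights, for which $k_{j+1}/k_j$ is nonincreasing, have $\rho=1$. To see this, sum $k_{j+i}/k_j\le k_{1+i}/k_1$ over $i\ge0$.

**Outcomes.** We study the true ML error $x_t$ and the excess sale-price error $\Delta_t$:

$$x_t=\frac1n\sum_i\mathbb E(z_{i,t}-v_{i,t})^2,\qquad \Delta_t=\frac1n\sum_i\mathbb E(p_{i,t}-v_{i,t})^2-(\delta+\omega).$$

Without ML the sale-price error is $\delta+\omega$, so $\Delta_t>0$ means amplification. A bar denotes a time average, as in $\bar x_T=T^{-1}\sum_{t=1}^Tx_t$.

Relative to MM, we have made the shocks Gaussian, made the timing of the report explicit, freed the algorithm, and added closing noise. Section 5 explains why this last change is needed.

## 4. Results

We write $A_t\succeq B_t$ if $\sum_{t=1}^T(A_t-B_t)$ is bounded below uniformly in $T$. This relation is transitive and can be added across inequalities. It implies $\liminf_T(\bar A_T-\bar B_T)\ge0$. The size of the closing noise enters through

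$$\theta=\max\Big\{35\,\omega,\ 12\sqrt{n\omega/q}\Big\}.$$

Table 1 summarizes the results. All proofs are in the Appendix.

**Table 1.** Constants for each audit. The random variable $U$ is used in Lemma 2, and $\gamma_j=\mathbb E[U^{-j}]$.

| Audit | $U$ | $\gamma_1$ | $\gamma_2$ | Floor on ML error as $\omega\to0$ | No algorithm improves sale prices if |
|---|---|---|---|---|---|
| Exponential | $1$ | $1$ | $1$ | $4-\delta$ | $\delta\le 1/2$ |
| Rolling | uniform on $[1,2]$ | $\ln2$ | $1/2$ | $\sqrt2+2\ln2-\delta$ | $\delta\le1/4$ |
| Log-concave | $\Pr(U>u)=1/u$, $u\ge1$ | $1/2$ | $1/3$ | $1+2/\sqrt3-\delta$ | $\delta\le1/6$ |
| Persistence $\rho<\infty$ | $\Pr(U>u)=u^{-1/\rho}$, $u\ge1$ | $\frac1{1+\rho}$ | $\frac1{1+2\rho}$ | $2\gamma_1+2\sqrt{\gamma_2}-\delta$ | $\delta\le\frac1{2+4\rho}$ |

### 4.1 What an Algorithm Can Choose

Put

$$g_t=1-\alpha_t,\quad y_t=x_t+\delta,\quad u_t=r_t-\omega,\quad d_t=s_t-\omega,\quad \tau=\sigma_\xi^2+\delta .$$

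Then $d_t=\sum_jk_ju_{t-j}$.

**Lemma 1.** *Every algorithm satisfies*

$$u_t=g_t^2y_t,\qquad \alpha_t^2y_t=\frac{u_t}{s_t^2},\qquad \Delta_t=\alpha_t^2y_t-2\delta\alpha_t, \tag{3}$$

*and*

$$y_t\ge P_t+\tau,\qquad\text{where}\quad P_{t+1}=q+\Big(\frac1{P_t}+\frac{n}{\tau+\omega/g_t^2}\Big)^{-1}. \tag{4}$$

*Conversely, any sequence $y_t$ that obeys (4) is produced by some algorithm.*

Equality in (4) is attained by the Kalman filter applied to de-anchored sale prices. Let $P^\circ$ be the positive fixed point of (4) when $\omega=0$, and put $x^\circ=P^\circ+\sigma_\xi^2$. This is the best error that the de-anchored data could support without closing noise.

**Intuition.** Ignore $\omega$ and suppose reliance is constant at $\alpha\in(0,1)$. The audit gives $s=(1-\alpha)^2y$, while (2) gives $s=(1-\alpha)/\alpha$. Hence

$$y=\frac1{\alpha(1-\alpha)}\ge4,\qquad \Delta=\frac{\alpha}{1-\alpha}-2\delta\alpha\ge(1-2\delta)\alpha .$$

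The algorithm has dropped out of both expressions.

### 4.2 Steering the Feedback Loop

Two escapes remain. The platform could time its errors, or it could spend time near full reliance. The next two lemmas limit these in turn.

**Lemma 2.** *Take any audit in Table 1 with its variable $U$. For every bounded, continuous, nonincreasing $f:[0,\infty)\to[0,\infty)$ and every algorithm,*

$$u_tf(d_t)\succeq d_t\,\mathbb E f(Ud_t).$$

**Lemma 3.** *Let $\omega\le1/35$ and $B=\sqrt{q/(32n\omega)}$. For every audit and every algorithm,*

$$\alpha_t^2y_t\,\mathbf 1\{s_t\le4\omega\}\succeq\tfrac23B\,\mathbf 1\{s_t\le2\omega\}.$$

The reason is that both long and short stays near full reliance are expensive. During a long stay the platform loses track of the market. To end a short stay it must move the report, and this takes very large errors because sale prices follow the ML price so closely.

Together the two lemmas give our main inequality.

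**Lemma 4.** *If $\theta\le1$, then for every audit in Table 1 and every algorithm,*

$$\alpha_t^2y_t\succeq\frac{\gamma_2}{d_t+\theta}\ge\gamma_2\alpha_t .$$

For the converse results we need schedules that a platform can implement.

**Lemma 5.** *Take any audit.*

*(a) Let $s^*\ge1$ satisfy $(1+s^*)^2/s^*>x^\circ+\delta$. For all sufficiently small $\omega$, some algorithm has $r_t=s^*$ for all large $t$.*

*(b) Let $u^*_t$ be periodic with minimum $b>0$, where $b\ge q+2\tau+\omega(1+2/b)^2$. Then some algorithm has $u_t=u_t^*$ for all large $t$.*

### 4.3 Machine Learning Pricing Errors

**Proposition 1.** *For any audit in Table 1, if $\theta\le\gamma_2/2$ then every algorithm satisfies*

$$\liminf_{T\to\infty}\bar x_T\ \ge\ 2\gamma_1+2\sqrt{\gamma_2-2\theta}-\theta-\delta .$$

Let $X^*(\omega)$ be the infimum of $\liminf_T\bar x_T$ over all algorithms.

**Proposition 2.** *(a) For every exponential audit,*

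$$\lim_{\omega\downarrow0}X^*(\omega)=\max\{x^\circ,\ 4-\delta\}.$$

*(b) The rolling-audit constant is also sharp. For each $\varepsilon>0$ there is an $L$ such that $X^*(\omega)\le\sqrt2+2\ln2+\varepsilon$ whenever $q$, $\tau$ and $\omega$ are sufficiently small.*

Under an exponential audit, then, improvements in $x^\circ$ below $4-\delta$ have no value in the small-noise limit. The platform has to discard them. The algorithm attaining the floor uses Lemma 5(a) with $s^*=1$, so it holds reliance at $1/2$.

### 4.4 Sale Price Errors

**Proposition 3.** *For any audit in Table 1, if $\theta\le1$ then every algorithm satisfies*

$$\Delta_t\succeq(\gamma_2-2\delta)\,\alpha_t. \tag{5}$$

*In particular, no algorithm lowers the long-run sale-price error if $\delta\le\gamma_2/2$. For any $\delta$, if $\theta<1$ then*

$$\liminf_{T\to\infty}\bar\Delta_T\ge-\frac{(\sqrt{2\delta}-\sqrt{\gamma_2})_+^2}{1-\theta}. \tag{6}$$

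*For an exponential audit with $1/2<\delta\le1$ and $x^\circ\le4-\delta$, the bound (6) is attained in the limit $\omega\downarrow0$.*

Define the *threshold* $\delta^*$ of an audit as the supremum of those $\delta$ for which no algorithm has $\liminf_T\bar\Delta_T<0$, whatever the other parameters with $\theta\le1$.

**Proposition 4.**

*(a) Every audit has $\delta^*\le1/2$, and every exponential audit has $\delta^*=1/2$.*

*(b) The rolling audit has $1/4\le\delta^*\le1/4+O(L^{-1/2})$.*

*(c) An audit with finite persistence $\rho$ has $\delta^*\ge1/(2+4\rho)$. There are audits with arbitrarily large $\rho$ for which $\delta^*\le8/\rho$.*

The schedule behind (b) makes a burst of errors just before the previous burst leaves the window. The report doubles during the burst, so consumers discount the worst prices. It falls back once the old burst expires.

**Hypothetical Example.** Let private valuations have standard deviation \$10,000 and let cluster values move by \$4,000 per period. Take $n=5$, $\sigma_\xi=0$ and $\delta=1/6$. The data could support a root mean squared error of about \$4,300. Under an exponential audit, the best long-run figure tends to about \$19,600 as closing noise vanishes.

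With closing noise of \$100 we have $\theta\approx0.67$, so (5) applies. Consider an algorithm with average reliance of 15%, the level MM estimate for Zillow. It raises the mean squared error of sale prices by at least 59% under an exponential audit, and by at least 14% under a rolling audit. These numbers are an illustration and not a calibration.

### 4.5 Payoffs

In MM, a seller's payoff has mean $\mu-\Gamma g_t$ and variance $\Omega g_t^2+\alpha_t^2x_t$, where $\Gamma$ and $\Omega$ are positive constants set by the cost of staying on the market. We take these expressions as given and add the closing noise, so the variance is $V_t=\Omega g_t^2+\alpha_t^2x_t+\omega$. Applying their criterion with risk aversion $a>0$ to the time-averaged mean and variance gives

$$\Pi_T=\mu-\Gamma(1-\bar\alpha_T)-\tfrac a2\sqrt{\bar V_T}.$$

Without ML the payoff is $\Pi_0=\mu-\Gamma-\frac a2\sqrt{\Omega+\omega}$.

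**Proposition 5.** *For any audit in Table 1, suppose that $\theta\le1$ and*

$$\Big(\sqrt{\Omega+\omega}+\frac{2\Gamma}a\Big)^2+\max\{\delta,\Omega\}\le\gamma_2 .$$

*Then every algorithm has $\limsup_T\Pi_T\le\Pi_0$.*

MM's analogous condition, $(\sqrt\Omega+2\Gamma/a)^2+\delta<4$, says that their algorithm can harm sellers. Under the stronger condition above, no algorithm can help them.

## 5. Exogenous Factors

**Closing Noise** ($\omega$). At $\omega=0$ exactly, the recursion (4) does not involve $g_t$. The Kalman filter then attains $x^\circ$ even as reliance tends to one, by magnifying ever smaller residuals. Proposition 2 shows that this escape is destroyed by arbitrarily small positive noise.

**Training Data** ($n$). Substantial noise combined with abundant data also removes the floor. Since $s_t\ge\omega$, we have $\omega/g_t^2\le4/\omega$ when $\omega\le1$. By the fixed-point formula in the Appendix, the Kalman filter then achieves

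$$\limsup_t x_t\le\sigma_\xi^2+q+\sqrt{q(\tau+4/\omega)/n}.$$

So the requirement that $n\omega/q$ be small cannot be dropped. Our limits apply to markets with few comparable sales relative to the speed at which values move.

**Market Characteristics** ($\delta$). The markets that are best at resolving disagreement are the ones ML cannot improve. Even at $\delta=1$, where the market resolves nothing, (6) caps the gain under an exponential audit at $(\sqrt2-1)^2\approx17\%$ in the small-noise limit.

## 6. Discussion

**Feedback Correction.** MM suggest using a measurement of reliance to correct the reported error. By (3), a platform that knows the parameters can compute its true error as $x_t=(r_t-\omega)/g_t^2-\delta$.

**Proposition 6.** *Suppose the platform uses the Kalman filter and reports $s_t=\sum_jk_jx_{t-j}$, starting from a constant positive record. As $\omega\downarrow0$, its long-run error tends to $x^\circ$. Its long-run excess sale-price error tends to a limit that is negative exactly when $(1-2\delta)x^\circ<\delta$.*

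In the example above, $x^\circ\approx0.19$ and this condition holds. Correcting the report therefore improves sale prices in a market where no correction of the training procedure could.

**Drivers.** The limits rest on four assumptions:

- Consumers follow (2) and take the report at face value.
- Every home displays an ML price.
- The platform learns about changing values only from sales.
- The report is a market-wide average without sampling error.

Partial adoption, hidden prices or independent appraisals would give the platform information that survives a low report, and Lemma 3 could then fail.

**Open Questions.** We have not determined $\delta^*$ for a rolling window of fixed length $L\ge2$. For log-concave audits we have proved $1/6\le\delta^*\le1/2$. We suspect that the best lower bound is $1/4$ but have not proved it.

## 7. Conclusion

Consumers who rely on an ML price according to its reported accuracy impose a constraint on the algorithm. To keep learning from them, it must make errors large enough to keep them skeptical. We have found the sharp size of these errors, and the sharp threshold below which they outweigh the benefit to sale prices, for exponential audits and long rolling audits. Since the limits hold for every algorithm, a platform or regulator operating under these conditions should attend to how accuracy is reported.

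## Appendix: Proofs

We use two elementary facts throughout.

First, because the weights are nonincreasing,

$$d_{t+1}\le d_t+k_1u_t. \tag{7}$$

Second, for $J>0$ the map $P\mapsto q+(1/P+J)^{-1}$ is increasing, concave and bounded in $P$, and it is decreasing in $J$. Its iterates converge to the fixed point

$$q/2+\sqrt{q^2/4+q/J}\ \le\ q+\sqrt{q/J}.$$

### A.1 Proofs for Lemmas

**Lemma 1.** Dropping indices, (1) gives

$$p-z=g(v-z+\epsilon)+\zeta,\qquad p-v=\alpha(z-v)+g\epsilon+\zeta,$$

where $v$ is the home's value. The current $\epsilon$ and $\zeta$ are independent of $z-v$. Taking second moments and using $g=\alpha s$ gives (3).

The platform can compute

$$(p_{i,t}-\alpha_tz_{i,t})/g_t=v_t+\xi_{i,t}+\epsilon_{i,t}+\zeta_{i,t}/g_t .$$

Since $g_t$ is deterministic, this is a signal of $v_t$ with independent Gaussian noise of variance $\tau+\omega/g_t^2$. By induction, each ML price is a function of the seed and of earlier such signals. Given these, $v_t$ is Gaussian with some mean $\hat v_t$ and with variance $P_t$ as in (4). Therefore

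$$x_t=P_t+\sigma_\xi^2+\frac1n\sum_i\mathbb E(z_{i,t}-\hat v_t)^2,$$

which proves (4). For the converse, display $\hat v_t\pm\sqrt{y_t-P_t-\tau}$ with a random sign. In particular $u_t>0$ and $d_t>0$ for all $t$. ∎

**Lemma 2.** Let $F(d)=\int_0^df$. This function is nonnegative and concave, with $F(0)=0$.

*Exponential audit.* Here $d_{t+1}-d_t=\eta(u_t-d_t)$, so concavity gives

$$F(d_{t+1})-F(d_t)\le\eta f(d_t)(u_t-d_t).$$

Summing, $\sum_{t\le T}f(d_t)(u_t-d_t)\ge-F(d_1)/\eta$.

*Rolling audit.* Fix $t$ and put $D_i=d_t+L^{-1}\sum_{j=0}^{i-1}u_{t+j}$. Then $d_{t+i}\le D_i$ by (7), and $D_L=d_t+d_{t+L}$. Since $f$ is nonincreasing,

$$L^{-1}u_{t+i}f(d_{t+i})\ge L^{-1}u_{t+i}f(D_i)\ge F(D_{i+1})-F(D_i).$$

Summing over $0\le i<L$ and using concavity,

$$\frac1L\sum_{i=0}^{L-1}u_{t+i}f(d_{t+i})\ge F(d_t+d_{t+L})-F(d_t)\ge\tfrac12F(2d_t)+\tfrac12F(2d_{t+L})-F(d_t).$$

Now sum over $1\le t\le T-L$. The left side totals at most $\sum_{t\le T}u_tf(d_t)$. The right side totals

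$$\sum_{t=1}^T\big[F(2d_t)-F(d_t)\big]-\frac12\sum_{t=1}^LF(2d_t)+\sum_{t=T-L+1}^T\big[F(d_t)-\tfrac12F(2d_t)\big].$$

The second sum does not depend on $T$, and the third is nonnegative by concavity. Finally, $F(2d)-F(d)=d\,\mathbb Ef(Ud)$ for $U$ uniform on $[1,2]$.

*Persistence $\rho$.* For $d>0$ put

$$\phi(d)=\mathbb Ef(Ud)=\rho^{-1}d^{1/\rho}\int_d^\infty f(a)\,a^{-1-1/\rho}\,da .$$

Then $0\le\phi\le f$ and $\rho d\,\phi'=\phi-f\le0$. For $m\ge0$ define

$$W(m,d)=m\,\phi(d)+\int_0^d(f-\phi)\ \ge0 .$$

Its derivatives satisfy

$$\partial_mW=\phi(d),\qquad \partial_dW=(m-\rho d)\phi'(d),\qquad (\partial_m+\partial_d)W=f(d)+m\phi'(d)\le f(d).$$

Let $m_t=k_1\sum_{j\ge1}K_ju_{t-j}$. Since $k_j\le K_j\le\rho k_j/k_1$ and $K_{j+1}=K_j-k_j$, we have

$$k_1d_t\le m_t\le\rho d_t,\qquad m_{t+1}=m_t-k_1d_t+k_1u_t .$$

Move from $(m_t,d_t)$ to $(m_{t+1},d_{t+1})$ in three steps.

1. Lower $m$ by $k_1d_t$. This changes $W$ by $-k_1d_t\phi(d_t)$ and keeps $m\ge0$.
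2. Raise both coordinates by $k_1u_t$. This raises $W$ by at most $k_1u_tf(d_t)$, because $f$ is nonincreasing.
3. Lower $d$ from $d_t+k_1u_t$ to $d_{t+1}$, as (7) permits. Along this segment $m_{t+1}\le\rho d$, so $\partial_dW\ge0$ and $W$ does not rise.

Hence

$$k_1\big[u_tf(d_t)-d_t\phi(d_t)\big]\ge W(m_{t+1},d_{t+1})-W(m_t,d_t).$$

The sum telescopes, and $W\ge0$. The log-concave case is $\rho=1$. ∎

**Lemma 3.** Split $\{t\le T:s_t\le4\omega\}$ into maximal runs of consecutive periods. Consider a run of length $\ell$, and let $A$ be the sum of $\alpha_t^2y_t$ over it.

Within the run, $g_t\le s_t\le4\omega$. So the precision $n/(\tau+\omega/g_t^2)$ is at most $J=16n\omega$, and $JB^2=q/2$. With $P'=\min\{P_t,B\}$, (4) gives

$$P_{t+1}\ge q+\frac{P'}{1+JP'}\ge q+P'-JP'^2\ge P'+\frac q2 .$$

Since $P_t\ge q$ always, the $i$-th period of the run has $y_t\ge P_t\ge\min\{B,iq/2\}$. The total shortfall below $B$ is at most

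$$\sum_{i\ge1}(B-iq/2)_+\le B^2/q\le1/(32\omega).$$

Also $\alpha_t^{-2}\le(1+4\omega)^2\le5/4$ within the run. Therefore

$$\tfrac54A\ge\ell B-\frac1{32\omega}. \tag{8}$$

Next, by (7) and $k_1\le1$, every period satisfies

$$\frac1{s_t}-\frac1{s_{t+1}}\le\frac{u_t}{s_t^2}=\alpha_t^2y_t .$$

Suppose the run ends before $T$ and contains a period with $s_t\le2\omega$. Telescoping from that period to the first period after the run gives $A\ge\frac1{2\omega}-\frac1{4\omega}=\frac1{4\omega}$. Substituting in (8) gives $\frac{11}8A\ge\ell B$, so $A\ge\frac23\ell B$.

Runs with no period satisfying $s_t\le2\omega$ contribute nothing to the right side of the lemma. At most one run contains $T$, and by (8) it has $A\ge\frac23\ell B-\frac1{40\omega}$. Summing over runs proves the claim. ∎

**Lemma 4.** Take $f(d)=(d+5\omega)^{-2}$. Then $f(d_t)\le s_t^{-2}$ always, and $f(d_t)\le\frac14s_t^{-2}$ when $s_t\le4\omega$. By (3) and Lemmas 2 and 3,

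$$\alpha_t^2y_t\ \ge\ u_tf(d_t)+\tfrac34\alpha_t^2y_t\mathbf 1\{s_t\le4\omega\}\ \succeq\ \frac{\gamma_2d_t}{(d_t+5\omega)^2}+\frac B2\,\mathbf 1\{d_t\le\omega\}.$$

Here we used $Ud+5\omega\le U(d+5\omega)$, which holds because $U\ge1$.

If $d_t>\omega$, then $d_t(d_t+\theta)\ge d_t^2+35\omega d_t\ge(d_t+5\omega)^2$. So the first term is at least $\gamma_2/(d_t+\theta)$.

If $d_t\le\omega$, the second term is $\sqrt{q/(128n\omega)}\ge1/\theta\ge\gamma_2/(d_t+\theta)$.

Finally, $d_t+\theta\le1+s_t=1/\alpha_t$. ∎

**Lemma 5.** (a) By Lemma 1, the platform can choose

$$r_t=\max\{s^*,\ \omega+g_t^2(P_t+\tau)\}.$$

Then $\liminf s_t\ge s^*\ge1$, so $g_t\ge1/3$ eventually. Hence $\limsup(P_t+\tau)\le y^\omega$, where $y^\omega-\tau$ is the fixed point for $J=n/(\tau+9\omega)$. As $\omega\downarrow0$ we have $y^\omega\to x^\circ+\delta$. So for small $\omega$,

$$\frac\omega s+\frac{s}{(1+s)^2}\,y^\omega<1$$

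at $s=s^*$. The left side is decreasing on $[1,\infty)$, so this holds for all $s\ge s^*$.

The sequence $r_t$ is bounded. Put $S=\limsup s_t\ge s^*$. Then

$$S\le\limsup r_t\le\max\Big\{s^*,\ \omega+\frac{S^2}{(1+S)^2}\,y^\omega\Big\}.$$

The second entry is strictly less than $S$. Thus $S=s^*$, and the first entry in the rule for $r_t$ is eventually the larger.

(b) Choose $u_t=\max\{u_t^*,\ g_t^2(P_t+\tau)\}$. Eventually $s_t\ge b/2$, so $1/g_t\le1+2/b$. By (4), $P_{t+1}\le q+\tau+\omega(1+2/b)^2$. Hence $g_t^2(P_t+\tau)\le b\le u_t^*$ for all large $t$. ∎

### A.2 Proofs for Propositions

For a nonnegative periodic schedule $u^*$, write $d_t^*=\sum_jk_ju^*_{t-j}$. If $u_t=u_t^*$ eventually, then $d_t-d_t^*\to0$.

We use the following *burst schedule* for the rolling audit. Let $w=\lfloor\sqrt L\rfloor$ and $R=L-w+1\ge w$. Set $u_t^*=L/w$ when $t\bmod R\in\{0,\dots,w-1\}$, and $u_t^*=0$ otherwise. Every window contains a full period, so $d_t^*\ge1$. At time $j\in\{0,\dots,w-1\}$, the window contains the whole previous burst and $j$ periods of the current one. Hence

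$$d_j^*\ge1+j/w. \tag{9}$$

**Proposition 1.** By (3),

$$y_t=u_t(1+1/s_t)^2=u_t+2u_t/s_t+\alpha_t^2y_t .$$

Lemma 2 with $f=1$ gives $u_t\succeq d_t$. With $f(d)=1/(d+\omega)$ it gives

$$\frac{u_t}{s_t}\succeq\frac{\gamma_1d_t}{d_t+\omega}\ge\gamma_1-\frac\theta{d_t+\theta}.$$

Adding Lemma 4,

$$y_t\succeq(d_t+\theta)+\frac{\gamma_2-2\theta}{d_t+\theta}+2\gamma_1-\theta\ \ge\ 2\sqrt{\gamma_2-2\theta}+2\gamma_1-\theta. \qquad∎$$

**Proposition 2.** (a) The precision in (4) is at most $n/\tau$, so $\liminf x_t\ge x^\circ$. Together with Proposition 1, this gives the lower bound.

For the upper bound, take any $s^*$ allowed in Lemma 5(a). That algorithm has

$$x_t\to(s^*-\omega)\frac{(1+s^*)^2}{s^{*2}}-\delta\ \le\ \frac{(1+s^*)^2}{s^*}-\delta .$$

The infimum of the right side over the allowed $s^*$ is $\max\{x^\circ,4-\delta\}$.

(b) Multiply the burst schedule by $c=1/\sqrt2$. By (9), the mean of $u_t(1+1/d_t)^2$ over one period is at most

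$$\frac LR\cdot\frac cw\sum_{j=0}^{w-1}\Big(1+\frac1{c(1+j/w)}\Big)^2 .$$

As $L\to\infty$, this tends to

$$\int_c^{2c}(1+1/a)^2\,da=c+2\ln2+\frac1{2c}=\sqrt2+2\ln2 .$$

Fix $L$ large. Then add a constant $b>0$ to the schedule, small enough that the mean stays below $\sqrt2+2\ln2+\varepsilon$. Lemma 5(b) applies once $q$, $\tau$ and $\omega$ are small, and $x_t\le y_t\le u_t(1+1/d_t)^2$. ∎

**Proposition 3.** Inequality (5) follows from (3) and Lemma 4.

For (6), put $\beta=(\sqrt{2\delta}-\sqrt{\gamma_2})_+$. By Cauchy–Schwarz,

$$\frac{\gamma_2}{d_t+\theta}+\frac{\beta^2}{1-\theta}\ge\frac{(\sqrt{\gamma_2}+\beta)^2}{1+d_t}\ge2\delta\alpha_t .$$

Combine this with (3) and Lemma 4.

For attainment, take $s^*=1/(\sqrt{2\delta}-1)>1$. Then $(1+s^*)^2/s^*>4\ge x^\circ+\delta$, so Lemma 5(a) applies. It gives

$$\Delta_t\to\frac{s^*-\omega}{s^{*2}}-\frac{2\delta}{1+s^*},$$

which tends to $-(\sqrt{2\delta}-1)^2$ as $\omega\downarrow0$. ∎

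**Proposition 4.** The lower bounds follow from (5).

For the upper bounds, let $u^*$ be a nonnegative periodic schedule with $d_t^*>0$ for all $t$. With sums taken over one period, put

$$\Psi(u^*)=\frac{\sum_t u_t^*/d_t^{*2}}{\sum_t1/d_t^*}.$$

We claim that $\delta^*\le\Psi(u^*)/2$. Suppose $2\delta>\Psi(u^*)$. By continuity, we may add a small constant and assume $u^*$ is positive. For any parameter values, Lemma 5(b) implements $\lambda u^*$ when $\lambda$ is large. By (3), the limiting sum of $\lambda\Delta_t$ over a period is then

$$\sum_t\Big[\frac{\lambda^2u_t^*}{(\lambda d_t^*+\omega)^2}-\frac{2\delta\lambda}{1+\omega+\lambda d_t^*}\Big].$$

As $\lambda\to\infty$, this tends to $\sum_t[u_t^*/d_t^{*2}-2\delta/d_t^*]<0$. The claim follows.

(a) A constant schedule has $\Psi=1$.

(b) Take the burst schedule. By (9), the numerator of $\Psi$ is at most

$$\frac Lw\sum_{j=0}^{w-1}(1+j/w)^{-2}\le L\Big(\frac12+\frac1w\Big).$$

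The mean of $d^*$ is $L/R$, so by Jensen's inequality the denominator is at least $R^2/L$. Thus

$$\Psi\le\Big(\frac12+\frac1w\Big)\frac{L^2}{R^2}=\frac12+O(L^{-1/2}).$$

(c) Let $L=2^{h+1}-1$ with $h\ge1$. Take $k_1=\frac12+\frac1{2L}$ and $k_j=\frac1{2L}$ for $2\le j\le L$. This audit has $\rho=(L^2-1)/(2L)\le L/2$, which is unbounded in $h$.

Use the schedule of period $L$ with $u_j^*=2^j$ for $0\le j\le h$ and $u_j^*=0$ for $h<j<L$. Its mean is 1, so $d_t^*=(1+u_{t-1}^*)/2$. In particular $d_j^*\ge2^{j-2}$ for $0\le j\le h$. The numerator of $\Psi$ is therefore at most $\sum_j16\cdot2^{-j}\le32$. The denominator is at least $L$ by Jensen's inequality. Hence $\delta^*\le16/L\le8/\rho$. ∎

**Proposition 5.** Put $V_0=\Omega+\omega$ and $G=2\Gamma/a$. Using Lemma 4, $\alpha_t^2\le\alpha_t$ and the hypothesis,

$$V_t-V_0=\alpha_t^2y_t-2\Omega\alpha_t+(\Omega-\delta)\alpha_t^2\ \succeq\ \big(\gamma_2-\Omega-\max\{\delta,\Omega\}\big)\alpha_t\ \ge\ \big(2G\sqrt{V_0}+G^2\big)\alpha_t .$$

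Since $\bar\alpha_T^2\le\bar\alpha_T$, it follows that $\bar V_T\ge(\sqrt{V_0}+G\bar\alpha_T)^2-O(1/T)$. Hence

$$\tfrac a2\sqrt{\bar V_T}\ge\tfrac a2\sqrt{V_0}+\Gamma\bar\alpha_T-o(1),$$

which is the claim. ∎

**Proposition 6.** Equations (3) and (4) use only that $s_t$ is positive and deterministic, so they still hold. Since $x_t\ge q$, eventually $s_t\ge q/2$ and $1/g_t\le1+2/q$. The precision in (4) then lies between $n/(\tau+\omega(1+2/q)^2)$ and $n/\tau$. So all limit points of $x_t$, and hence of $s_t$, tend to $x^\circ$ as $\omega\downarrow0$.

By (3), all limit points of $\Delta_t$ then tend to

$$\frac{x^\circ+\delta}{(1+x^\circ)^2}-\frac{2\delta}{1+x^\circ}=\frac{(1-2\delta)x^\circ-\delta}{(1+x^\circ)^2}. \qquad∎$$
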